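# On the Noise Tolerance of Sparse Sensing: A Square-Root Law for CRT and Co-prime Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Zhang and Xiao proved that $N$ frequencies can be recovered from undersampled waveforms with an error tolerance independent of $N$. Their errors perturb the residues of the frequencies, and their guarantee needs more than $kN$ samplers of rate at most $m$ to cover a range beyond $m^k$. We determine the best tolerance when worst-case noise is added to the samples themselves and the samplers share a time reference.

Consider at most $N$ tones of at least unit power in a range $m^\gamma$, where $\gamma>1$ is a fixed non-integer and $k=\lfloor\gamma\rfloor$. Consider $L$ pairwise co-prime rates in $[NL,m]$, with $\log N\ll L\le N$. For sufficiently large $m$, the optimal root-mean-square noise tolerance is
$$\frac{1+o(1)}{2\sqrt{1+Nk^2/L^2}}\qquad(N\to\infty).$$
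Thus a tolerance independent of $N$ costs $\Theta(k\sqrt N)$ samplers, and we obtain the leading constant. Random prime rates of size polynomial in $N$ are optimal when $L\gg N^{k/(2k+1)}$.

The same formula holds for real waveforms. It also holds, with $k=1$, for co-prime sampling with $L\gg\log N$ periods of size at least $2N$. In contrast, some choices of consecutive primes need nearly $N$ samplers.

## I. Introduction

The sampling theorem of Nyquist and Shannon ties the sampling rate to the bandwidth. For a signal made of a few tones, one fast sampler can be replaced by several slow ones, each of which confuses a different set of frequencies. Xiao, Zhang and Xiao [1] call this *sparse sensing* and bring its two main methods under one model.

**CRT Based Reconstruction:** A sampler of rate $M$ shows each frequency modulo $M$. With several co-prime rates, a generalized Chinese Remainder Theorem (CRT) recovers the frequencies from their unordered residues [2], [3]. For one frequency, the tradeoff between range and residue error is known exactly [4]. For $N$ frequencies, [1, Theorem 4] tolerates residue errors of a size independent of $N$, over a range given by the product of $\lceil L/N\rceil$ of the $L$ moduli. The coherence analysis of sparse Fourier transforms [5] likewise uses a number of rates linear in $N$.

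**Co-prime Sampling:** Here each sampler keeps every $P_l$-th Nyquist sample, for co-prime periods $P_l$ [6]. In [1, Theorem 3] the two-sampler scheme is shown to succeed outside a null set of frequencies.

The authors of [1] ask how their sampling conditions change under noise and quantization, and they model these effects by displacing the residues. That model presupposes that every sampler still shows every tone. When noise is added to the samples, tones that alias can nearly cancel, and a tone may vanish from all samplers at once. This leaves two questions.

1. How much sample noise can $L$ samplers tolerate if they must identify every signal with at most $N$ tones?
2. How many samplers make that tolerance independent of $N$, and which rates should they use?

We answer both asymptotically. Our decoder compares complex amplitudes across samplers, which the decoder of [1] does not. The results therefore concern the same hardware under a different noise model, and they do not contradict any bound for the residue model.

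**Related Techniques:** Lund and Potukuchi [7] showed that randomly punctured codes expand on sets of size $n$ at block length of order $\sqrt n$ times the message length. Our union bound over small sets follows their idea. A sharp constant requires going below this square root, which Lemma 3 does with rates of polynomial size. Nearly logarithmic length is known for random linear codes of fixed dimension over much larger fields [8], building on [9].

The passage from expansion to an $\ell_1$ inequality is from [10], and tree-shaped near-null vectors of sparse matrices appear in [11]. Brascamp–Lieb inequalities were applied to list recovery in [12]. We know of no earlier determination of the tolerance studied here.

**Organization and Contributions:** Section II gives a necessary and a sufficient condition with the same leading term. Section III applies them to co-prime sampling. Section IV treats rate selection and contains the main result, Theorem 4. It also gives the optimal noise amplification and a convex decoder. Section V covers real waveforms. Longer proofs are in the appendices.

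## II. Necessary and Sufficient Conditions

### A. Frequency Estimation from Noisy Samples

A *spectrum* is a finitely supported function $z:\mathbb R\to\mathbb C$, representing $x(t)=\sum_f z(f)e^{j2\pi ft}$. A *bank* consists of $L$ samplers, and sampler $l$ records $x(\nu/M_l)$ for $\nu=0,1,2,\dots$. The common factor $\Gamma$ of the rates in [1] is our unit of frequency.

Two distinct frequencies *alias* at $l$ if their difference lies in $M_l\mathbb Z$. Let $\Phi_lz$ be the vector of the sums of $z$ over the aliasing classes of sampler $l$. By orthogonality, the root-mean-square (rms) value of its sample sequence is $\|\Phi_lz\|_2$.

A spectrum is *admissible* if it has at most $N$ tones, at real frequencies in $(0,D)$, each with amplitude of modulus at least 1.

**Definition 1 (Noise Tolerance).** Each sampler adds an arbitrary noise sequence whose rms value, taken as an upper limit over time, is less than $\delta$. The *tolerance* $\delta^*$ of the bank is the supremum of those $\delta$ for which the noisy samples always determine the frequency set of an admissible signal.

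Equivalently,
$$\delta^*=\tfrac12\inf_{a,a'}\ \max_l\|\Phi_l(a-a')\|_2,\tag{1}$$
where $a,a'$ are admissible and have different supports. One direction is the triangle inequality. For the other, observe the midpoint of the two sample sequences. Always $\delta^*\le1/2$. Throughout, we write
$$\delta_k=\frac1{2\sqrt{1+Nk^2/L^2}}.$$

### B. Necessary Condition

**Theorem 1.** *Let $M_1,\dots,M_L$ be pairwise co-prime integers in $[NL,m]$. Let $k\ge1$ be an integer with $D>NLm^k+1$, and put $g=\lceil L/k\rceil$ and $q=\lfloor (N-1)/g\rfloor$. If $g\ge2$, then*
$$\delta^*\le\frac12\Big(1+\frac q{g-1}\Big)^{-1/2}.\tag{2}$$
*If $2^{g-1}\le N$, then $\delta^*=0$.*

*Proof.* Split the samplers into $g$ groups of at most $k$. Let $Q_i\le m^k$ be the product of the rates in group $i$. We construct a *comb*, consisting of a central tone at 0 and $q$ side tones for each group.

The side tones of group $i$ have the form $rQ_i$ with $1\le r\le NL$. Choose them one at a time. Require each new tone to be incongruent to 0 and to all earlier tones modulo every $M_l$ outside its group. Such an $M_l$ is co-prime to $Q_i$ and is at least $NL$, so each requirement excludes at most one $r$. There are at most $(N-1)L$ requirements, so a choice exists.

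At any sampler, the $q$ side tones of its own group now alias with the center. The other $(g-1)q$ side tones are alone in their classes.

Let $a$ equal 1 on the whole comb. Let $a'$ equal $1+\epsilon$ on the side tones and omit the center, where $\epsilon=1/(q+g-1)$. For every $l$,
$$\|\Phi_l(a-a')\|_2^2=(1-q\epsilon)^2+(g-1)q\epsilon^2=\frac{g-1}{q+g-1}.\tag{3}$$
Shifting all frequencies by $1/4$ places them in $(0,D)$, and (2) follows from (1).

For the last claim we use the classical cube of discrete tomography [9]. The signal $\prod_i(1-e^{j2\pi Q_it})$ vanishes at every sample. Its positive and negative terms form two spectra with different supports, integer amplitudes and at most $2^{g-1}$ tones each. Shift them by $1/4$. ∎

Since $q/(g-1)\ge N/g^2-1/g$, the right side of (2) is at most $(1+o(1))\delta_k$ when $k$ is fixed and $L\to\infty$.

### C. Sufficient Condition

Let $I$ be an interval containing all frequencies in use. For a finite set $S$, let $c_l(S)$ be the number of classes of sampler $l$ that meet $S$.

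**Definition 2.** A bank is *$\alpha$-separating* on $I$ if every finite $S\subset I$ contains an aliased pair at no more than $\alpha|S|$ samplers. It is *$(n,\eta)$-expanding* on $I$ if
$$\sum_l\big(|S|-c_l(S)\big)\le\eta L|S|\qquad\text{for all }S\subset I\text{ with }|S|\le n.$$

**Lemma 1.** *Let the bank be $\alpha$-separating, let $K$ be an integer with $K+1>\alpha$, and put $\beta_K=\alpha(K+1)/(K+1-\alpha)$. For every finite $T\subset I$ there is a set $B(T)$ of at most $\beta_K|T|$ samplers with the following properties. Outside $B(T)$, no two points of $T$ alias. Each $y\in I$ aliases with a point of $T\setminus\{y\}$ at no more than $K$ samplers outside $B(T)$.*

*Proof.* Start with $V=T$. Add a point to $V$ whenever this increases, by at least $K+1$, the number of samplers at which $V$ contains an aliased pair. After $i$ steps we have $(K+1)i\le\alpha(|T|+i)$. The process therefore stops with $|V|\le(K+1)|T|/(K+1-\alpha)$. Let $B(T)$ be the set of samplers at which the final $V$ contains an aliased pair. ∎

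**Theorem 2.** *Let the bank be $\alpha$-separating with $\alpha<k+1$, and $(4N,\eta)$-expanding with $\eta\le1/4$. If $L'=(1-2\eta)L-2\beta_k-k$ is positive, then*
$$\delta^*\ge\frac12\Big(1+\frac{k^2(N+3\sqrt N)}{L'^2}\Big)^{-1/2}.\tag{4}$$

The proof is in Appendix A, and the idea is as follows. By Lemma 1, each other frequency helps to cancel a given tone at only $k$ samplers. Hiding that tone therefore takes a large total amplitude. By expansion, this amplitude remains visible in the other classes.

For fixed $k$ and $\alpha$, the right side of (4) is $(1-o(1))\delta_k$ when $N,L\to\infty$ and $\eta\to0$.

## III. Co-prime Sampling without a Failure Set

Normalize the Nyquist rate to 1, so that $D=1$ and $M_l=1/P_l$. With enough samplers, the failure set of [1, Theorem 3] disappears, and all large co-prime periods perform equally well.

**Theorem 3.** *Let $P_1,\dots,P_L\ge2N$ be pairwise co-prime integers. If $N\to\infty$ and $L/\log N\to\infty$, then $\delta^*=(1+o(1))\delta_1$.*

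*Proof.* Work modulo 1, on any open interval of length 1. Frequencies alias only within a coset of the group $\bigoplus_l(P_l^{-1}\mathbb Z/\mathbb Z)$. Within a coset, two points alias at $l$ exactly when they differ in coordinate $l$ alone.

Given $S$, choose one aliased pair at each sampler that has one. These pairs form a forest, because a cycle would change some coordinate exactly once. Hence the bank is 1-separating.

For $S$ within one coset, the Loomis–Whitney inequality gives $|S|^{L-1}\le\prod_lc_l(S)$. By the inequality of arithmetic and geometric means,
$$\frac1L\sum_lc_l(S)\ge|S|^{1-1/L}\ge|S|\Big(1-\frac{\ln|S|}L\Big).\tag{5}$$
Summing over cosets shows that the bank is $(4N,\ln(4N)/L)$-expanding. Theorem 2 with $k=1$ gives the lower bound.

For the upper bound, take an irrational center $f_0\in(0,1/4)$. Take side tones $f_0+r/P_l$ for all $l$ and $1\le r\le\lfloor(N-1)/L\rfloor$. They lie in $(0,1/2)$ and form a comb with $g=L$, so (3) applies. ∎

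## IV. Robust Reconstruction of Complex Waveforms

We return to integer rates and take $I=(-D,D)$.

### A. Sampling Rate Selection

The next three lemmas supply the hypotheses of Theorem 2. They are proved in Appendices B–D.

**Lemma 2.** *Let $m$ exceed an absolute constant, and let the rates be $L$ distinct primes drawn uniformly from $[m/2,m]$. Put $\rho=5(L/\alpha)^2\ln(2D)/m$. If $D\ge1$ and $\rho^\alpha\le1/(4D)$, then the bank is $\alpha$-separating with probability at least $1-1/(4D)$.*

**Lemma 3.** *If a bank is $\alpha$-separating with $\alpha<k+1$, then for every $n\ge L$ it is $(n,\eta)$-expanding with*
$$\eta=C(k,\alpha)\big(n^k/L^{2k+1}\big)^{1/(k+1)^2}.$$

**Lemma 4.** *Fix $\gamma\ge1$, an integer $n$, and distinct primes $p_1,\dots,p_L$ with $L\ge\gamma+1$. Let $M_l$ be the largest power of $p_l$ not exceeding $m$, and let $D=m^\gamma$. For all sufficiently large $m$, the bank is $\gamma$-separating and $(n,\gamma\ln n/L)$-expanding.*

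Co-primality alone is not enough, because nearly equal rates behave badly.

**Proposition 1.** *Suppose all rates are integers in $[M,M+H]$, where $M\ge N$ and $H\ge1$ are integers, and suppose $D>NM+1$. If $r=\lfloor\sqrt{N/(8H)}\rfloor\ge1$, then $\delta^*\le N2^{-r}$.*

*Proof.* Read the coefficients of
$$F(X)=(1+X+\dots+X^{4H-1})^r(1-X^M)^r$$
as a spectrum. There are at most $4Hr(r+1)\le N$ terms, and the degree is at most $NM$. The first factor has degree less than $M$, so some coefficient of $F$ is at least $(4H)^r/(4Hr)$.

Modulo $X^{M+d}-1$, we have $X^M\equiv X^{-d}$. For $0\le d\le H$, the coefficients of $(1+\dots+X^{4H-1})(1-X^{-d})$ have $\ell_1$ norm $2d\le2H$. Hence $\|\Phi_lF\|_2\le(2H)^r$ for every $l$.

Scale $F$ to a spectrum $z$ whose largest entry has modulus 1. Then $\|\Phi_lz\|_2\le4Hr2^{-r}\le N2^{-r}$. Let $a'$ vanish at one largest entry and equal 2 on the rest of the support of $z$, and let $a=a'+z$. Shift by $1/4$ and apply (1). ∎

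Let $m$ be polynomial in $N$ and $D>Nm+1$, with $m\geq N^2$. By the pigeonhole principle, some $L$ consecutive primes in $[m/2,m]$ lie in a window of length $O(L\log m)$. For these rates, $\delta^*\to0$ whenever $L=o(N/\log^3N)$. So a guarantee that covers all co-prime rates, as that of [1] does, needs nearly $N$ samplers under sample noise.

### B. Error Tolerance Bound and Reconstruction Scheme

**Theorem 4.** *Fix a non-integer $\gamma>1$, and put $k=\lfloor\gamma\rfloor$ and $D=m^\gamma$. There is a constant $c=c(\gamma)$ such that the following holds as $N\to\infty$, with $m\ge N^c$, $L\le N$ and $L/\log N\to\infty$.*

1. *Every bank of pairwise co-prime integer rates in $[NL,m]$ has $\delta^*\le(1+o(1))\delta_k$.*
2. *If $L/N^{k/(2k+1)}\to\infty$, then random distinct primes from $[m/2,m]$ have $\delta^*=(1+o(1))\delta_k$ with probability $1-o(1)$.*
3. *The bank of Lemma 4 built on the first $L$ primes has $\delta^*=(1+o(1))\delta_k$, provided $m$ exceeds an ineffective threshold depending on $N$, $L$ and $\gamma$.*

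*Proof.* For large $c$ we have $m/2\ge NL$ and $D>NLm^k+1$. Part 1 is then Theorem 1.

For part 2, put $\alpha=(\gamma+k+1)/2$. In Lemma 2 we have $\rho\le m^{-1+3/c}$ for large $N$. Choose $c$ so that $\alpha(1-3/c)>\gamma$. The bank is then $\alpha$-separating with probability $1-o(1)$. Lemma 3 with $n=4N$ gives $\eta\to0$, and Theorem 2 applies.

Part 3 follows from Lemma 4 with $n=4N$ and Theorem 2. ∎

Solving $\delta_k=\delta$ gives the number of samplers. For $L=O(\log N)$, Theorem 1 already gives $\delta^*\to0$.

**Corollary 1.** *Fix $\delta\in(0,1/2)$, and take $\gamma$, $m$ and $D$ as in Theorem 4. The least number of pairwise co-prime rates in $[NL,m]$ that tolerates noise $\delta$ is*
$$L=(1+o(1))\,\frac{2\delta}{\sqrt{1-4\delta^2}}\;k\sqrt N .$$

**Remark 1.** Staggering the samplers does not help if the rates are at least $N^{k+1}L$ and $c$ is enlarged. A known start time $t_l$ multiplies $z(f)$ by $e^{j2\pi ft_l}$, which does not affect the proof of Theorem 2. In Theorem 1, the pigeonhole principle gives $NL$ multipliers $r\le N^{k+1}L$ for which $rQ_it_l$ is within $1/N$ of an integer for every $l$ in group $i$. Using these changes $\|\Phi_l(a-a')\|_2$ by at most $2\pi/N=o(\delta_k)$.

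One may also ask for the amplitudes. Put
$$E(z)=\frac1L\sum_l\|\Phi_lz\|_2^2 .$$
Let $\kappa^*$ be the supremum of $\|z\|_2/\sqrt{E(z)}$ over nonzero spectra with at most $2N$ entries in $(0,D)$. This is the worst ratio between the distance of two $N$-tone signals and the distance of their samples.

**Theorem 5.** *In the setting of Theorem 4, let $2Nk^2/L^2\to\tau\in(0,\infty)$. Define $\kappa>1$ by*
$$\kappa-\frac1\kappa=\sqrt\tau .$$
*Every bank of pairwise co-prime integer rates in $[2NL,m]$ has $\kappa^*\ge\kappa-o(1)$. Random distinct primes from $[m/2,m]$ have $\kappa^*=\kappa+o(1)$ with probability $1-o(1)$.*

For integer frequencies, sampler $l$ needs only one period of $M_l$ samples. In that case a convex program achieves the square-root count up to a constant, without fixing $\gamma$.

**Algorithm 1 (Decoding from noisy samples).**

*Input:* one period of samples from each sampler, and a noise bound $\delta$.

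1. Consider the spectra on the integers of $(0,D)$ whose samples are within rms distance $\delta$ of the data at every sampler.
2. Among them, find $\hat a$ of least $\ell_1$ norm.

*Output:* $\hat a$ and the frequency set $\{f:|\hat a(f)|>1/2\}$.

**Theorem 6.** *Let the bank be drawn as in Lemma 2. Suppose that $\rho_0=20480\,N\ln(2D)/m<1$ and*
$$L\ge64\sqrt N\,\frac{\ln(4D)}{\ln(1/\rho_0)} .$$
*With probability at least $1-1/(4D)$, the following holds for every admissible $a$ with integer frequencies and all noise of rms value at most $\delta$ over the period. Algorithm 1 returns $\hat a$ with $\|\hat a-a\|_2\le3\delta$. In particular, its frequency set is correct if $\delta<1/6$.*

Theorems 5 and 6 are proved in Appendix E.

## V. Generalization to Real Waveforms

A real admissible signal is a sum of at most $N$ tones $\sqrt2A\cos(2\pi ft+\theta)$, with $A\ge1$ and distinct $f\in(0,D)$. Each tone again has power at least 1. In [1, Theorem 6], passing to real tones roughly takes the square root of the range, so twice as many samplers are needed. Under sample noise, the leading term does not change.

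**Theorem 7.** *Theorems 1–4 and Corollary 1 hold for real admissible signals, with $I=(-D,D)$, and with $D=1/2$ in Theorem 3.*

*Proof.* Apply $\sqrt2\,\mathrm{Re}$ to the examples used for the upper bounds on $\delta^*$. In Theorem 1, the positive frequencies are congruent to $1/4$ modulo 1 and the negative ones to $3/4$. In Theorem 3, the sum of any two positive frequencies is irrational. In both cases, positive and negative frequencies never alias. The rms value at each sampler is therefore unchanged.

The lower bound (4) is the case $s=2$ of Appendix A. Its hypotheses were verified on $(-D,D)$. ∎

## VI. Conclusion

For the CRT and co-prime banks considered here, a tolerance to sample noise that is independent of $N$ requires a number of samplers proportional to $\sqrt N$. The extremal example is one tone masked by small amplitude changes in all the others. Well-chosen rates match this example in the leading constant, whereas clustered rates can need nearly $N$ samplers.

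We have not determined whether rates of polynomial size attain the formula for $L$ below $N^{k/(2k+1)}$. The leading constant for growing $k$, and for integer rates that are not pairwise co-prime, also remains open.

## Appendix A: Proof of Theorem 2

Put $s=1$ for complex signals and $s=2$ for real ones. Each tone occupies $s$ frequencies, with entries of modulus at least $s^{-1/2}$. Let $z=a-a'$ be as in (1), and put $\mathcal E=\max_l\|\Phi_lz\|_2$. We may assume that $\mathcal E\le1$.

*Step 1: an $\ell_1$ inequality* [10]. For any spectrum $w$ with at most $4N$ entries,
$$\sum_l\big(\|w\|_1-\|\Phi_lw\|_1\big)\le2\eta L\|w\|_1,\tag{6}$$
and every summand is nonnegative.

To see this, list the entries by decreasing modulus. Call an entry *late* at $l$ if an earlier entry lies in its class. The $l$-th summand is at most twice the sum of the moduli of the entries that are late at $l$. By expansion, the first $i$ entries are late at most $\eta Li$ times in total. Summation by parts gives (6).

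*Step 2: the size of the support.* The spectrum $z$ has at most $2sN$ entries. By (6) and Cauchy–Schwarz, $\frac12\|z\|_1\le\sqrt{2sN}$. A frequency used by only one of $a,a'$ has $|z(f)|\ge s^{-1/2}$, so there are at most $3s\sqrt N$ such frequencies. At most $sN$ frequencies are used by both. The number $n$ of entries of $z$ therefore satisfies
$$n\le s(N+3\sqrt N).$$

*Step 3: masking a tone.* Let $T$ consist of the $s$ frequencies of a tone that occurs in only one of the signals. Let $w$ be $z$ with its entries on $T$ deleted, and put $W=\|w\|_1$. Apply Lemma 1 with $K=k$. Let $G$ be the set of samplers outside $B(T)$, so that $|G|\ge L-2\beta_k$.

For $l\in G$, the set $T$ meets $s$ distinct classes. Let $u_l$ be the sum of $|w|$ over these classes. Lemma 1 gives $\sum_{l\in G}u_l\le kW$.

Let $X_l$ be the $\ell_2$ norm of $\Phi_lz$ on these classes, and let $Y_l$ be its norm on the others. Cauchy–Schwarz gives
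$$\sqrt s\,X_l\ge\sqrt s-u_l,\qquad\sqrt n\,Y_l\ge\|\Phi_lw\|_1-u_l .$$
Summing over $G$ and using (6), we obtain
$$\sum_{l\in G}X_l\ge|G|-\frac{kW}{\sqrt s},\qquad\sqrt n\sum_{l\in G}Y_l\ge(|G|-2\eta L-k)W\ge L'W .$$
Eliminate $W$. With $\lambda=k\sqrt{n/s}/L'$, this yields
$$|G|\le\sum_{l\in G}(X_l+\lambda Y_l)\le|G|\sqrt{1+\lambda^2}\;\mathcal E .$$
Step 2 and (1) now give (4). ∎

## Appendix B: Proof of Lemma 2

With integer rates, frequencies alias only if they agree modulo 1. Splitting a set accordingly and translating, it suffices to treat sets of $v$ integers in $[0,2D)$ that contain 0. There are at most $(2D)^{v-1}$ of them. Only the range $2\le v<L/\alpha$ matters.

Fix such a set. A prime at which it contains an aliased pair divides the product of its pairwise differences. At most $\frac{v^2}2\ln(2D)/\ln(m/2)$ primes in $[m/2,m]$ do so. For large $m$, this interval contains at least $m/(3\ln(m/2))$ primes. The offending primes therefore form a fraction $\phi\le3v^2\ln(2D)/(2m)$ of them.

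Put $i=\lfloor\alpha v\rfloor+1$. The probability that at least $i$ of the rates offend is at most
$$\binom Li\phi^i\le\Big(\frac{eL\phi}{\alpha v}\Big)^i\le\rho^i\le(4D)^{-v}.$$
Finally, $\sum_{v\ge2}(2D)^{v-1}(4D)^{-v}=1/(4D)$. ∎

## Appendix C: Proof of Lemma 3

Constants in this proof depend only on $k$ and $\alpha$. Let $|S|=v\le n$. For $y\in S$, let $\pi_l(y)$ be the next smaller point of $S$ in the class of $y$ at sampler $l$, if there is one. Each partial map $\pi_l$ is injective. If $d(y)$ counts the $l$ for which $\pi_l(y)$ is defined, then
$$\sum_yd(y)=\sum_l\big(v-c_l(S)\big).$$
A given pair aliases at no more than $2\alpha$ samplers. We can therefore choose a set $J(y)$ of at least $d(y)/(2\alpha)$ samplers for which the points $\pi_l(y)$ are defined and distinct.

A *star* is a pair $(y,J)$ with $J\subset J(y)$ and $|J|=k+1$. Its *tips* are the points $\pi_l(y)$ with $l\in J$. Put
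$$\mu=(L/n)^{1/(k+1)}\le1,\qquad p=\mu/L .$$
Form $T\subset S$ by keeping each point independently with probability $p$. Call a star *active* if all its tips lie in $T$. Let $Z$ count the active stars, and let $Z_l$ count those with $l\in J$.

By Lemma 1 with $K=k$, every active star uses a sampler of $B(T)$. Thus $Z\le\sum_{l\in B(T)}Z_l$, and Cauchy–Schwarz gives
$$(\mathbb EZ)^2\le\beta_k\,pv\sum_l\mathbb EZ_l^2.\tag{7}$$

To bound $\mathbb EZ_l^2$, condition on one star being active, and let $X$ be its set of $k+1$ tips. We estimate the conditional mean of $Z_l$ by summing over the centers $y'$.

- Suppose that no $\pi_{l'}(y')$ lies in $X$. Then $y'$ contributes at most $p(Lp)^k=p\mu^k$.
- By injectivity, there are at most $(k+1)L$ other centers. Each contributes at most $(k+1+\mu)^k$ times the conditional probability that $\pi_l(y')\in T$. This probability is 1 for at most $k+1$ centers, and it is $p$ otherwise. The total contribution is at most $(k+1)(1+\mu)(k+2)^k=O(1)$.

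Hence $\mathbb EZ_l^2\le(np\mu^k+O(1))\,\mathbb EZ_l$. Since $\sum_lZ_l=(k+1)Z$, inequality (7) yields
$$p^{k+1}\sum_y\binom{|J(y)|}{k+1}=\mathbb EZ=O\big(pv(np\mu^k+1)\big).$$
Divide by $v\mu^{k+1}$ to get
$$\frac1{vL^{k+1}}\sum_y\binom{|J(y)|}{k+1}=O\Big(\frac{n\mu}{L^2}+\frac1{L\mu^k}\Big)=O\Big(\big(n^k/L^{2k+1}\big)^{1/(k+1)}\Big).$$

Now use $\binom t{k+1}\ge\max(t-k,0)^{k+1}/(k+1)!$ and convexity. The mean of $|J(y)|/L$ over $y$ is at most
$$\frac kL+O\Big(\big(n^k/L^{2k+1}\big)^{1/(k+1)^2}\Big).$$
The term $k/L$ is absorbed because $n\ge L$. The bound $d(y)\le2\alpha|J(y)|$ completes the proof. ∎

## Appendix D: Proof of Lemma 4

We use two published results. Applying the first to divisibility by large powers follows the method of [15].

*Subspace Theorem* [13]. Let $d\ge2$ and $\epsilon>0$. Let $\Sigma$ be a finite set of places of $\mathbb Q$ containing $\infty$. For each $p\in\Sigma$, let $\ell_{p,1},\dots,\ell_{p,d}$ be linearly independent rational linear forms in $d$ variables. Then the nonzero $\zeta\in\mathbb Z^d$ with
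$$\prod_{p\in\Sigma}\prod_i|\ell_{p,i}(\zeta)|_p\le\|\zeta\|_\infty^{-\epsilon}$$
lie in finitely many proper rational subspaces.

*Discrete Brascamp–Lieb inequality* [14]. Let $\phi_l$ be homomorphisms from $\mathbb Z^d$ to free abelian groups of finite rank, and let $\theta\in[0,1]$. Suppose that $\operatorname{rank}H\le\theta\sum_l\operatorname{rank}\phi_l(H)$ for every subgroup $H$. Then $|S|\le\prod_l|\phi_l(S)|^\theta$ for every finite $S\subset\mathbb Z^d$.

Suppose the lemma fails for an unbounded sequence of $m$. As in Appendix B, we may take each counterexample to be a set of integers $\{x_1,\dots,x_v\}\subset[0,2D)$, with $v\le\max(n,L)$. Pass to a subsequence on which $v$ and the pattern of aliased pairs at every sampler are constant.

Regard each $x_i$ as a sequence indexed by $m$, and let $U$ be the rational span of these sequences. Pass to a further subsequence that minimizes $\dim U$. Every nonzero element of $U$ then has only finitely many zero terms.

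Let $U_l$ be the span of the differences $x_i-x_{i'}$ of the pairs that alias at $l$. We claim that
$$\sum_l\dim(W\cap U_l)\le\gamma\dim W\qquad\text{for every subspace }W\subset U.\tag{8}$$

Let $d=\dim W\ge1$ and $r_l=\dim(W\cap U_l)$. Choose a basis $\zeta_1,\dots,\zeta_d$ of $W$ made of integer combinations of the $x_i$. For large $m$, it gives a nonzero vector $\zeta\in\mathbb Z^d$ with $\|\zeta\|_\infty=O(m^\gamma)$.

At $\infty$, use the coordinate forms. At $p_l$, take a basis of $W\cap U_l$ made of integer combinations of aliased differences, and complete it to a basis of $W$ with some of the $\zeta_i$. This gives $d$ independent rational forms in $\zeta$. Their values are integers, and $r_l$ of them are divisible by $M_l>m/p_l$. The product in the Subspace Theorem is therefore
$$O\big(m^{\gamma d-\sum_lr_l}\big).$$

Suppose that $\sum_lr_l>\gamma d$. For $d=1$, this contradicts the inequality $|\zeta|\prod_l|\zeta|_{p_l}\ge1$. For $d\ge2$, the product is eventually at most $\|\zeta\|_\infty^{-\epsilon}$ for some fixed $\epsilon>0$. Infinitely many of the vectors $\zeta$ then lie on one rational hyperplane. This gives a nonzero element of $U$ with infinitely many zero terms, again a contradiction. Thus (8) holds.

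Taking $W=U$ shows that $U_l\ne0$ for at most $\gamma v$ samplers. So the sets do not violate separation.

Next, apply the Brascamp–Lieb inequality to the group generated by the $x_i$, with its quotient maps into $U/U_l$ and $\theta=1/(L-\gamma)$. The rank condition is (8). Points that alias at $l$ have the same image in $U/U_l$, so $v^{L-\gamma}\le\prod_lc_l(S)$. As in (5), this gives $\sum_l(v-c_l(S))\le\gamma v\ln v$. So the sets do not violate expansion either, which is a contradiction. ∎

## Appendix E: Proofs of Theorems 5 and 6

We use a block decomposition as in [16]. Let the bank be $\alpha$-separating with $K+1>\alpha$, and let $h$ be a spectrum. List its support by decreasing modulus, and cut the list into consecutive blocks of size $b$. The last block may be shorter.

A frequency in block $T$ is *good* at $l$ if $l\notin B(T)$. The *leader* of a class is its first good frequency, if it has one. Lemma 1 gives two estimates. First,
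$$\frac1L\sum_l\sum_{f\text{ good at }l}|h(f)|^2\ge\Big(1-\frac{\beta_Kb}L\Big)\|h\|_2^2.\tag{9}$$

Second, fix $y\in I$. Each block supplies a leader other than $y$ for the class of $y$ at no more than $K$ samplers. The largest modulus in a block is at most the mean modulus in the preceding block. Therefore, for any spectrum $w$,
$$\sum_l\sum_{\text{leaders }f}|h(f)|\sum_{y\text{ aliasing with }f\text{ at }l}|w(y)|\le K\|w\|_1\Big(\|h\|_\infty+\frac{\|h\|_1}b\Big).\tag{10}$$

*Proof of Theorem 6.* Put $\alpha=L/(64\sqrt N)$. Lemma 2 applies with $\rho=\rho_0$, so we may assume that the bank is $\alpha$-separating. Take $K=\lfloor2\alpha\rfloor$, which gives $\beta_K\le2\alpha$. For a nonzero spectrum $z$, take $h=z$ and $b=\lceil\|z\|_1/\|z\|_2\rceil$.

Consider a class $C$ with leader $f$. Every other good $y\in C$ has $|z(y)|\le|z(f)|$, so
$$\Big|\sum_{y\in C}z(y)\Big|^2\ge\sum_{y\in C\text{ good}}|z(y)|^2-3|z(f)|\sum_{y\in C\setminus\{f\}}|z(y)|.$$
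Sum over classes and samplers, and apply (9) and (10). Since $b\le2\|z\|_1/\|z\|_2$, we obtain
$$E(z)\ge\|z\|_2^2-\frac{16\alpha}L\|z\|_1\|z\|_2=\|z\|_2^2-\frac{\|z\|_1\|z\|_2}{4\sqrt N}.$$

Now let $z=\hat a-a$. The inequality $\|\hat a\|_1\le\|a\|_1$ implies $\|z\|_1\le2\sqrt N\|z\|_2$. Both spectra fit the data, so $E(z)\le4\delta^2$. Hence $\|z\|_2^2\le8\delta^2$. ∎

*Proof of Theorem 5.* The matrix $\begin{pmatrix}1&\pm\sqrt\tau\\0&1\end{pmatrix}$ has singular values $\kappa$ and $1/\kappa$.

For the lower bound on $\kappa^*$, use the comb of Theorem 1 with $2N$ in place of $N$. Give its center the amplitude $u$ and its side tones the amplitude $-v/\sqrt{gq}$, with $u,v$ real. Then
$$\|z\|_2^2=u^2+v^2,\qquad E(z)\le\big(u-v\sqrt{q/g}\big)^2+v^2 .$$
Since $q/g\to\tau$, optimizing over $(u,v)$ gives $\kappa^*\ge\kappa-o(1)$.

For the upper bound, the proof of Theorem 4 shows that, with probability $1-o(1)$, the random bank is $\alpha$-separating for a fixed $\alpha<k+1$ and $(2N,\eta)$-expanding with $\eta\to0$. Choose $\Lambda\to\infty$ with $\Lambda\le L$ and $\Lambda^2\eta\to0$. Put $K=k$ and $b=\lceil L/\sqrt\Lambda\rceil$.

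Let $z$ have at most $2N$ entries, with $\|z\|_2=1$. Write $z=h+w$, where $h$ holds the entries of modulus greater than $\Lambda/L$. Then
$$\|h\|_1\le L/\Lambda,\qquad\|w\|_1\le\sqrt{2N}\,\|w\|_2 .$$
Form the blocks from $h$. Write $E(z)=X^2+Y^2$, where $X^2$ collects the classes that have a leader. All error terms below are uniform in $z$.

On average over $l$, at most $4\eta N$ entries of $z$ share their class with another entry. An entry of $w$ that is alone in its class contributes fully to $Y^2$. Thus
$$Y^2\ge\|w\|_2^2-4\eta N\Lambda^2/L^2=\|w\|_2^2-o(1).$$

In a class $C$ with leader $f$,
$$|h(f)|\,\Big|\sum_{y\in C}z(y)\Big|\ge\sum_{y\in C\text{ good}}|h(y)|^2-|h(f)|\sum_{y\in C\setminus\{f\}}\big(|w(y)|+2|h(y)|\big).$$
Sum over these classes and average over $l$. By Cauchy–Schwarz, the left side is at most $X\|h\|_2$. By (9) and (10),
$$X\|h\|_2\ge(1-o(1))\|h\|_2^2-\frac kL\big(\|w\|_1+2\|h\|_1\big)\big(\|h\|_2+\Lambda^{-1/2}\big)\ge\|h\|_2\big(\|h\|_2-\sqrt\tau\,\|w\|_2\big)-o(1).$$

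Put $t=\|h\|_2-\sqrt\tau\|w\|_2-X$. If $t>0$, then $t^2\le t\|h\|_2=o(1)$. Consequently,
$$\|w\|_2\le Y+o(1),\qquad\|h\|_2\le X+\sqrt\tau\,Y+o(1).$$
It follows that
$$1=\sqrt{\|h\|_2^2+\|w\|_2^2}\le\kappa\sqrt{X^2+Y^2}+o(1),$$
which proves $\kappa^*\le\kappa+o(1)$. ∎
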